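# Deadlines and Tie-Breaking Decide When Blocked Influence Can Be Estimated

Claude

*Autonomous unpublished manuscript*

## Abstract

*Time-Critical Adversarial Influence Blocking Maximization* (TC-AIBM) selects positive seeds to save as many nodes as possible from a negative cascade before a deadline $\tau$. Its objective is submodular under positive, negative and fixed dominance, so greedy selection works once the objective can be evaluated. We ask whether it can be estimated to small relative error in polynomial time, and locate the boundary for every rule and deadline.

On directed networks, under positive or negative dominance, estimation is easy for $\tau\le3$, #BIS-equivalent for $\tau=4$, and NP-hard within an exponential factor for $\tau\ge5$. Fixed dominance lowers each threshold by one. On undirected networks the rules separate completely. Our *Stratified Forward Influence Sampling* (SFIS) algorithm handles positive and negative dominance at every deadline, while fixed dominance is #BIS-hard at every fixed $\tau\ge3$. When seeds must come from a given eligible set, the same boundary separates a $(1-1/e-\varepsilon)$-approximation from hardness within every polynomial factor.

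## 1 Introduction

Influence blocking counters a rumor with a second cascade [Budak et al., 2011]. Shi et al. [2025] add a deadline and prove that the expected number of saved nodes is submodular under three tie-breaking rules. In their analysis, the three rules and all deadlines behave alike.

However, the resulting guarantee rests on sampling. Their sample sizes grow with $1/H(u)$, where $H(u)$ is an infection probability, and with $n/\mathrm{OPT}$. Both can be exponential. Tong et al. [2017] avoid small values by also counting nodes that were never at risk. Tong et al. [2018] allow a restricted candidate set and ranked cascades, but assume an evaluation oracle.

Furthermore, known complexity results do not say whether small values are a real obstacle. Exact evaluation of influence is #P-hard [Chen et al., 2010], even after three steps [Požar, 2026], yet sampling approximates it easily. The closest positive results are approximation schemes for two-terminal reliability, on acyclic graphs [Feng and Guo, 2024] and on general graphs [Feng et al., 2026]. The latter work, which we cite from memory and do not use, also shows that unreliability is #BIS-hard. These results concern reachability without a deadline. Being saved is a non-monotone event: the rumor must arrive in time, but must not arrive first.

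We therefore ask: **for which deadlines and tie-breaking rules can the objective be estimated to relative error in polynomial time?** Our contributions are as follows.

- We give the classification in Table 1. On undirected networks, hardness requires both a deadline and a positive seed ranked between two negative seeds.
- We design SFIS, whose sample size does not depend on the probability being estimated. It also removes the factor $1/H(u)$ from susceptibility estimation on all directed networks.
- We transfer the classification to seed selection from an eligible set. In the hard cases, even choosing one of two candidates is intractable, although the objective is submodular.

| Network | Rule | FPRAS | #BIS-equivalent | Longer deadlines |
|---|---|---|---|---|
| directed | PD, ND | $\tau\le3$ | $\tau=4$ | NP-hard |
| directed | FD | $\tau\le2$ | $\tau=3$ | NP-hard |
| undirected | PD, ND | every $\tau$ | none | none |
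| undirected | FD | $\tau\le2$ | $\tau=3$ | #BIS-hard |

*Table 1: Complexity of estimating the objective. The deadline is part of the input in the third row and fixed in the others.*

## 2 Preliminaries

### 2.1 Time-Critical Diffusion Model

**Definition 1 (Ranked cascade).** We are given a directed graph $G=(V,E)$ on $n$ nodes with rational edge probabilities $p$, disjoint nonempty sets $S$ and $A$ of negative and positive seeds, a deadline $\tau\ge1$, and a strict ranking $\succ$ of the seeds.

Seeds are active at time 0. At time $t\le\tau$, each node $u$ activated at time $t-1$ sends a message to each inactive out-neighbor $v$, independently with probability $p(u,v)$. A message carries the name of the seed from which it started. A node adopts the highest-ranked of the first messages it receives.

Under *positive dominance* (PD), every positive seed outranks every negative seed. *Negative dominance* (ND) is the reverse. Under *fixed dominance* (FD), the ranking is an arbitrary part of the input, as in Lemma 1 of Shi et al. [2025].

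A ranking is **split** if $s'\succ a\succ s$ for some $a\in A$ and $s,s'\in S$. PD and ND are unsplit. A network is *undirected* if $p(u,v)=p(v,u)$ for all pairs. An edge of probability 1 is *sure*.

### 2.2 Estimating Negative Influence Reduction

**Definition 2.** Let $\sigma_\tau(S,A)$ be the expected number of negative nodes at time $\tau$. The objective is
$$\sigma^-_\tau(A)=\sigma_\tau(S,\varnothing)-\sigma_\tau(S,A).$$

An *FPRAS* returns a value within a factor $1\pm\varepsilon$ with probability at least $3/4$, in expected time polynomial in the input length and $1/\varepsilon$. Taking medians reduces the failure probability.

The problem #BIS is to count independent sets in a bipartite graph. It is conjectured to have no FPRAS. Hardness and equivalence for #BIS refer to approximation-preserving reductions [Dyer et al., 2004].

## 3 Theoretical Analysis

Let $L$ be the live-edge graph, which keeps each edge independently with its probability, and let $d_L$ be its hop distance. Say that $a$ *beats* $s$ at $v$ if $d_L(a,v)<d_L(s,v)$, or if these distances are equal and $a\succ s$. Call $v$ **saved** if $d_L(S,v)\le\tau$ and some $a\in A$ beats every negative seed at $v$.

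**Lemma 1.** $\sigma^-_\tau(A)$ is the expected number of saved nodes. On an undirected network, this expectation is unchanged if each pair of opposite edges is replaced by one undirected edge of the same probability.

The first statement is the criterion of Shi et al. [2025], and Appendix A.1 gives a proof of both. The nodes saved by $A$ are the union of those saved by its members, so $\sigma^-_\tau$ is monotone and submodular.

**Theorem 1.** Table 1 holds, with the following additions.

1. The upper bounds for PD and ND hold for every unsplit ranking.
2. Without a deadline, undirected networks admit an FPRAS for every ranking.
3. In each NP-hard case, there is a $c>0$ such that approximation within a factor $2^{cn}$ is NP-hard.
4. All lower bounds hold with two negative seeds, one positive seed, and one constant edge probability besides 1.

We prove the lower bounds here and the upper bounds in Section 4. Throughout, put
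$$h=\begin{cases}\tau-1&\text{for unsplit rankings},\\ \tau&\text{for FD}.\end{cases}$$

**Lemma 2.** Let $\Gamma$ be a network with terminals $s'$ and $z$, let $h\ge3$, and put $U=\Pr[d_L(s',z)>h]$. Adding $O(\tau)$ nodes and sure edges gives an instance with $\sigma^-_\tau(\{a\})=U$ in each of these cases:

1. $\Gamma$ is directed, $z$ has no out-edge, and the rule is PD, ND or FD.
2. $\Gamma$ is undirected, every $s'$–$z$ path has length at least $\tau$, and the rule is FD.

*Proof.* Add nodes $s$ and $a$, each with its own sure path to $z$, and let $S=\{s,s'\}$. The path from $s$ has length $\tau$. The path from $a$ has length $\tau-1$ under ND and length $\tau$ otherwise. Under FD, use $s'\succ a\succ s$.

In each case $d_L(S,z)\le\tau$, and $a$ beats $s$ at $z$. Moreover, $a$ beats $s'$ at $z$ exactly when $d_L(s',z)>h$.

No other node can be saved. The only other nodes within distance $\tau$ of $a$ lie on its own path. In case 1 these are unreachable from $S$. In case 2 their distance from $S$ exceeds $\tau$. ∎

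*Proof of the lower bounds in Theorem 1.*

**#BIS-hardness for $h\ge3$.** We use the construction of Provan and Ball [1983]. Let $F$ be a bipartite graph with $N$ vertices and $i(F)$ independent sets. Make its edges sure and, in the directed case, orient them from left to right. Join $s'$ to every left vertex, and every right vertex to $z$, by edges of probability $1/2$.

There is no live path of length at most 3 exactly when the vertices with a live terminal edge form an independent set. Hence
$$U=i(F)/2^N. \tag{1}$$
No $s'$–$z$ path is shorter than 3, even in the undirected version. For $h>3$, move the terminal $s'$ back along a new sure path of length $h-3$. Both cases of Lemma 2 now apply.

**NP-hardness for directed networks with $h\ge4$.** We adapt the vertex-cover gadget for length-bounded cuts of Baier et al. [2010]. As above, it suffices to treat $h=4$.

Write $\alpha(F)$ for the independence number. There are constants $\beta_1>\beta_0$ such that distinguishing $\alpha(F)\ge\beta_1N$ from $\alpha(F)\le\beta_0N$ is NP-hard on $N$-vertex graphs of bounded degree [Papadimitriou and Yannakakis, 1991; Arora et al., 1998]. Fix an integer $\lambda$ with $\lambda^{\beta_1-\beta_0}\ge16$.

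For each vertex $i$ of $F$, create nodes $b_i,c_i$ and three edges of probability $\lambda/(1+\lambda)$:
$$X_i=(s',b_i),\qquad M_i=(b_i,c_i),\qquad Y_i=(c_i,z).$$
Add sure two-edge paths, each with its own middle node, from $s'$ to each $b_i$ and from each $c_i$ to $z$. Also add one from $b_i$ to $c_j$ for each ordered pair of adjacent vertices $i,j$.

Every $s'$–$z$ path consists of three connections. Its length is at most 4 exactly when at most one of them is a two-edge path. Thus $d_L(s',z)>4$ exactly when the live random edges contain none of the pairs
$$\{X_i,M_i\},\qquad \{M_i,Y_i\},\qquad \{X_i,Y_j\}\quad(ij\in E(F)).$$

The largest such set has size $N+\alpha(F)$. Indeed, an index $i$ contributes two edges only if it contributes $X_i$ and $Y_i$, and these indices are independent in $F$. Conversely, take $X_i,Y_i$ on a maximum independent set and $M_i$ elsewhere. There are at most $8^N$ sets in total, so
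$$\lambda^{N+\alpha(F)}\le(1+\lambda)^{3N}\,U\le8^N\lambda^{N+\alpha(F)}. \tag{2}$$
The two cases differ in $U$ by a factor of at least $2^N$, and $n=O(N)$. Lemma 2 completes the proof. ∎

## 4 Methodology

We first build an estimator for quantities that vanish unless the rumor reaches a given target. We then apply it to undirected networks, treat short deadlines, and turn to seed selection.

### 4.1 Stratified Forward Influence Sampling (SFIS)

Let $L$ have independent edges, either directed or undirected. Fix a target $z$ and a horizon $T$, and define
$$B_t=\{u:d_L(S,u)\le t\},\qquad H_t(u)=\Pr[u\in B_t].$$
Let $g(L)$ be computable in polynomial time, with $0\le g\le\mathbf 1[z\in B_T]$. We want to estimate $\mathbb E g$.

Reveal $L$ in $T$ rounds. Round $t$ reveals the edges from $B_{t-1}\setminus B_{t-2}$ to $V\setminus B_{t-1}$, where $B_{-1}=\varnothing$. Round $T$ also reveals all remaining edges. The *state* $X_t$ records everything revealed so far. These states form a Markov chain, whose kernel we call $K$.

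SFIS keeps a finite weighted collection of states, viewed as a measure $\mu_t$. In each round it gives every node the same number of samples, however unlikely that node is to be reached.

> **Algorithm 1: SFIS with sample size $\phi$**
>
> 1. Let $\mu_0$ be the initial state with weight 1.
> 2. For $t=1,\dots,T$:
>    - Put $\nu=\mu_{t-1}K$ and compute $m_t(u)=\nu(u\in B_t)$ for every node $u$.
>    - For each $u$ with $m_t(u)>0$, draw $\phi$ independent states from $\nu$ conditioned on $u\in B_t$.
>    - Give each drawn state $x$ the weight $1/(\phi W_t(x))$, where $W_t(x)=\sum_{u\in B_t(x)}1/m_t(u)$.
>    - Independently round each weight to one of the two neighboring powers of 2, preserving its mean. The drawn states form $\mu_t$.
> 3. Return $\mu_T(g)$, the weighted sum of $g$.

This is a form of rare-event splitting [Kahn and Harris, 1951; Aldous and Vazirani, 1994], with the weights of multiple importance sampling [Veach and Guibas, 1995].

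Each step is efficient. Given a stored state, an unreached node $u$ joins $B_t$ with probability $1-\prod_w(1-p(w,u))$, where $w$ ranges over the newest layer. This gives $m_t(u)$ exactly.

To draw a sample for $u$, choose a stored state in proportion to its weight times its probability of $u\in B_t$. Then reveal the next round. If $u$ is still unreached, condition on a live edge into it from the newest layer.

The logarithms of the smallest weight and of the total weight change by polynomial amounts per round. Because of the rounding, all numbers therefore have polynomial length.

### 4.2 Sampling Numbers

Put $Z=H_T(z)$ and $G_t(x)=\mathbb E[g\mid X_t=x]$. The key fact is that a state can be valuable only if it has already reached an unlikely node.

**Lemma 3.** For $1\le t\le T$ and every state $x$ of positive probability,
$$G_t(x)\le Z\sum_{u\in B_t(x)}\frac1{H_t(u)}.$$

*Proof.* If $z\in B_t(x)$, then $G_t(x)\le1\le Z/H_t(z)$. If $z\notin B_t(x)$ and $t=T$, then $G_t(x)=0$.

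Otherwise, $g>0$ requires a shortest live path from $S$ to $z$ whose length lies in $(t,T]$. Its node $u$ at distance $t$ belongs to $B_t(x)$. The rest of the path avoids $B_{t-1}$, so it uses only unrevealed edges. A union bound gives
$$G_t(x)\le\sum_{u\in B_t(x)}\Pr[d_L(u,z)\le T-t].$$

The events $d_L(S,u)\le t$ and $d_L(u,z)\le T-t$ are increasing, and together they imply $z\in B_T$. Increasing events in a product measure are positively correlated [Harris, 1960]. Hence $H_t(u)\Pr[d_L(u,z)\le T-t]\le Z$, and the claim follows. ∎

**Theorem 2 (SFIS Bound).** Suppose $\mathbb Eg\ge Z/R$. If $\phi\ge128\,nT^2R/\varepsilon^2$, then SFIS returns $(1\pm\varepsilon)\mathbb Eg$ with probability at least $3/4$. It generates at most $nT\phi$ states.

*Proof.* Condition on the first $t-1$ rounds. For any function $f$ of the state,
$$\mathbb E\,\mu_t(f)=\sum_{u:\,m_t(u)>0}\frac1{m_t(u)}\int_{u\in B_t}\frac f{W_t}\,d\nu=\nu(f). \tag{3}$$
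The draws are independent, and rounding at most doubles a second moment. The same calculation therefore gives
$$\operatorname{Var}\mu_t(f)\le\frac2\phi\int\frac{f^2}{W_t}\,d\nu. \tag{4}$$

By (3), $M_t=\mu_t(G_t)$ is a nonnegative martingale. It starts at $\gamma=\mathbb Eg$ and ends at the output. If $\gamma=0$, the output is zero, so assume $\gamma>0$. Induction on (3) also gives $\mathbb E\,m_t(u)=H_t(u)$.

Put $\kappa=8nT$, and call round $t$ *good* if $m_t(u)\le\kappa H_t(u)$ for all $u$. This is determined before the draws of round $t$. By Markov's inequality, all rounds are good with probability at least $7/8$.

In a good round, Lemma 3 gives $G_t\le\kappa ZW_t$. Since $\nu(G_t)=M_{t-1}$, inequality (4) bounds the conditional variance of $M_t$ by $2\kappa ZM_{t-1}/\phi$. Hence
$$D=\sum_{t=1}^T\mathbf 1[\text{round }t\text{ is good}]\,(M_t-M_{t-1})$$
has mean zero and
$$\mathbb E D^2\le\frac{2\kappa TZ\gamma}{\phi}\le\frac{16\,nT^2R\,\gamma^2}{\phi}\le\frac{\varepsilon^2\gamma^2}8 .$$
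By Chebyshev's inequality, $|D|\le\varepsilon\gamma$ with probability at least $7/8$. When all rounds are good, the output equals $\gamma+D$. ∎

Taking $g=\mathbf 1[z\in B_\tau]$, $T=\tau$ and $R=1$ gives an FPRAS for the susceptibility of any node, on any network and for any deadline.

### 4.3 Undirected Networks

By Lemma 1 we may take $L$ to be undirected. An unsplit ranking partitions $A$ into a set $A_1$ that outranks all of $S$ and a set $A_2$ that is outranked by all of $S$. Saving a particular node is not a monotone event, but saving *some* node is.

**Lemma 4.** Under an unsplit ranking, some node is saved if and only if
$$d_L(S,A_1)\le2\tau\quad\text{or}\quad d_L(S,A_2)\le2\tau-1. \tag{5}$$

*Proof.* If $a$ saves $v$, then $d_L(a,v)\le d_L(S,v)\le\tau$, and the first inequality is strict when $a\in A_2$. The triangle inequality gives (5).

Conversely, let $a$ witness (5), and put $\ell=d_L(S,a)$. If $\ell\le\tau$, then $a$ saves itself. Otherwise, take the node $v$ at distance $\tau$ from $S$ on a shortest path to $a$. Then $d_L(a,v)\le\ell-\tau\le\tau=d_L(S,v)$, and $\ell-\tau<\tau$ when $a\in A_2$. So $v$ is saved. ∎

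**Theorem 3.** On undirected networks with an unsplit ranking, $\sigma^-_\tau(A)$ has an FPRAS that generates $O(n^3\tau^3/\varepsilon^2)$ states. Without a deadline, it has an FPRAS for every ranking.

*Proof.* We may assume $\tau\le n$. Add a target $z$, joined to each node of $A_1$ by a sure edge and to each node of $A_2$ by a sure two-edge path. With $T=2\tau+1$, the event $z\in B_T$ is exactly (5).

Let $g$ be the number of nodes saved in the original network, divided by $n$. Lemma 4 gives
$$\tfrac1n\mathbf 1[z\in B_T]\le g\le\mathbf 1[z\in B_T].$$
Apply Theorem 2 with $R=n$, and multiply the output by $n$.

Without a deadline, and under any ranking, some node is saved exactly when $S$ is connected to $A$. Indeed, a reachable positive seed saves itself. Join $z$ to all of $A$ by sure edges and use $T=n$. ∎

### 4.4 Short Deadlines

Given disjoint sets $S^+,S^-$ and a node $v$ outside them, let $\mathrm{Avoid}_j$ be the following event. No live path into $v$ starts in $S^+$ and has length at most $j$, and none starts in $S^-$ and has length at most $j-1$.

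**Lemma 5.** On directed networks, $\Pr[\mathrm{Avoid}_j]$ is exactly computable in polynomial time for $j\le2$. For $j=3$, approximating it reduces to #BIS.

The proof is in Appendix A.2.

**Theorem 4.** On directed networks, estimating $\sigma^-_\tau(A)$ has an FPRAS if $h\le2$ and reduces to #BIS if $h=3$.

*Proof.* It suffices to estimate, for each $v\notin S$, the probability that $v$ is saved.

Consider a path $P$ from $S$ to $v$ of length at most $\tau$, and a path $Q$ from some $a\in A$ to $v$ of length $j\in\{0,\dots,\tau\}$. Put $S^+=\{s\in S:s\succ a\}$ and $S^-=S\setminus S^+$. Let $E_{P,Q}$ be the event that both paths are live and $\mathrm{Avoid}_j$ holds. By definition, $v$ is saved exactly when one of these $M=n^{O(\tau)}$ events occurs.

Only avoidance events of index at most $h$ are needed. Under FD this holds because $j\le\tau$. Under an unsplit ranking there are two cases:

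- If $S^+=\varnothing$, the condition forbids paths from $S$ of length at most $j-1\le\tau-1$.
- If $S^+=S$, the event is empty unless $j\le\tau-1$, because $P$ is live.

Now $\Pr[E_{P,Q}]$ is the probability that $P\cup Q$ is live, times an avoidance probability in which these edges are sure. Lemma 5 supplies this value.

The lemma also lets us sample $L$ given $E_{P,Q}$, to any inverse-polynomial total variation error. We decide the edges one at a time, as in Jerrum et al. [1986]. Each conditional probability is obtained from two avoidance probabilities in which the decided edges have probability 0 or 1.

Finally, let $c(L)$ count the events that occur. The identity of Karp et al. [1989] gives
$$\Pr[v\text{ is saved}]=\sum_{P,Q}\Pr[E_{P,Q}]\;\mathbb E\big[1/c(L)\mid E_{P,Q}\big],$$
where terms of probability zero are omitted. Each conditional expectation lies in $[1/M,1]$, so polynomially many samples estimate it to relative error $\varepsilon$. ∎

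Undirected networks are a special case of directed ones. Theorems 3 and 4 thus complete the proof of Theorem 1.

### 4.5 Positive Seeds Selection

In practice, only some accounts agree to join a campaign. Suppose the input specifies an eligible set $C\subseteq V\setminus S$, a ranking of $S\cup C$, and a budget $k$. We maximize $\sigma^-_\tau(A)$ over $A\subseteq C$ with $|A|\le k$. Randomized algorithms must achieve their ratio with probability at least $3/4$.

**Theorem 5.** In every FPRAS case of Table 1, a $(1-1/e-\varepsilon)$-approximation can be found in polynomial time. In every other case, no polynomial-time algorithm achieves an inverse-polynomial ratio unless #BIS has an FPRAS. In the NP-hard cases, ratio $2^{-cn}$ is impossible for some $c>0$ unless NP = RP. Both lower bounds hold with $k=1$ and $|C|=2$.

*Proof.* Write $f=\sigma^-_\tau$, and run greedy with all values estimated within $1\pm\eta$, where $\eta=\varepsilon/(2k)$. By submodularity, each step from $A$ to $A'$ satisfies
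$$f(A')\ge f(A)+\frac{\mathrm{OPT}-f(A)}k-2\eta\,\mathrm{OPT}.$$
As in Nemhauser et al. [1978], the final value is at least $(1-1/e-2k\eta)\mathrm{OPT}$.

For hardness, take an instance from Section 3. Attach a new leaf $a'$ to $s$ by an edge of probability $\theta$, rank it next to $a$, and let $C=\{a,a'\}$. Then $f(\{a\})=U$ and $f(\{a'\})=\theta$. An algorithm with ratio $1/\rho$ must choose $a$ when $\theta<U/\rho$, and $a'$ when $\theta>\rho U$. Majority voting makes these answers reliable.

In the NP-hard cases, put $\theta$ near the geometric middle of the gap given by (2). The choice then decides the independent-set instance.

In the remaining cases, apply (1) to $r$ disjoint copies of $F$. Trying $\theta=1,\frac12,\dots,2^{-rN}$ determines $i(F)^r$ within a factor $2\rho$. Since $\rho$ is polynomial in $rN$, a polynomial $r$ makes $(2\rho)^{1/r}\le1+\varepsilon$. Taking the $r$-th root gives an FPRAS for #BIS. ∎

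These lower bounds do not apply to maximization when every node is eligible. Let $q$ be the probability that some edge leaving $S$ is live. Then some neighbor of $S$ has value at least $q/n$, while no set has value above $qn$. Sampling conditioned on that event is therefore accurate enough for greedy.

## 5 Conclusion

We determined for which deadlines and tie-breaking rules the TC-AIBM objective can be estimated, assuming that #BIS has no FPRAS. The same boundary governs seed selection from an eligible set. The hard instances have very small objective values, as they must, since plain simulation handles inverse-polynomial values. Our results are theoretical, and we have not tested SFIS experimentally. For undirected networks under FD with $\tau\ge4$, we proved #BIS-hardness but do not know whether the problem is strictly harder than #BIS.

## A Appendix

### A.1 Proof of Lemma 1

Each edge is tried at most once, so its outcome can be fixed in advance by $L$. We claim that a node at distance $t\le\tau$ from $S\cup A$ is activated at time $t$ and adopts its highest-ranked nearest seed.

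This holds for $t=0$. For $t\ge1$, the node's first messages come from its live in-neighbors at distance $t-1$. Its nearest seeds are the union of their nearest seeds, so the claim follows by induction.

Applying the claim with and without $A$ shows that the saved nodes are exactly those that are negative without $A$ and not negative with $A$. Adding $A$ creates no new negative node. This proves the first statement.

For the second, fix $v$ and reveal the nodes in order of their distance to $v$. Each step examines only edges from unreached nodes into the newest layer. Thus each pair of nodes is examined in at most one direction, and the layers have the same law in both models. These layers determine whether $v$ is saved. ∎

### A.2 Proof of Lemma 5

Write $S=S^+\cup S^-$ and $I=V\setminus(S\cup\{v\})$. If a forbidden path has an inner node in $S$, its suffix from that node is also forbidden. We may therefore consider only paths whose inner nodes lie in $I$.

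For $j\le2$, a forbidden path is a single edge into $v$, or has the form $s\to w\to v$ with $s\in S^+$. Single edges, and paths through different nodes $w$, involve disjoint sets of edges. The probability is therefore an explicit product.

For $j=3$, let $x_u$ indicate a live edge from $S^+$ to $u\in I$. Let $y_w$ indicate that $(w,v)$ is live, for $w\in I$. These bits are independent. Put $q_w=\prod_{s\in S^-}(1-p(s,w))$. With the convention $0^0=1$,
$$\Pr[\mathrm{Avoid}_3]=\prod_{s\in S}(1-p(s,v))\cdot\mathbb E\Big[\prod_{w\in I}(1-x_wy_w)\,q_w^{y_w}\prod_{\substack{u,w\in I\\u\ne w}}(1-p(u,w))^{x_uy_w}\Big].$$
Two-spin systems of this kind are known to be related to #BIS [Goldberg and Jerrum, 2007]. We give a direct reduction that allows weights written in binary.

**Reduction to weighted independent sets.** Substitute every deterministic bit, and set to zero every bit whose value 1 then has weight zero. Regard the remaining $x$-bits as left vertices and the $y$-bits as right vertices, with value 1 meaning occupied. Single-bit factors give positive rational activities. A factor that forbids $x=y=1$ is an edge.

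Replace each factor $(1-p)^{xy}$ with $0<p<1$ by a path $x,e,e',y$. Give $e$ and $e'$ the activities $\lambda_1,\lambda_2$ defined by
$$\frac{\lambda_1}{1+\lambda_1}=\frac{1+p}2,\qquad\frac{\lambda_2}{1+\lambda_2}=\frac{2p}{1+p}.$$
For $(x,y)=(0,0),(1,0),(0,1),(1,1)$, summing over $e,e'$ gives $1+\lambda_1+\lambda_2$, $1+\lambda_2$, $1+\lambda_1$ and $1$, respectively. Since
$$\frac{1+\lambda_1+\lambda_2}{(1+\lambda_1)(1+\lambda_2)}=1-p,$$
this is $(1-p)^{xy}$ times known single-bit factors. Absorb the inverses of those factors into the activities of $x$ and $y$. The graph remains bipartite.

**Removing the activities.** Replacing a vertex by $r$ twins gives it effective activity $2^r-1$. Joining all these twins to the center of a new star with $i\ge0$ leaves divides this activity by $1+2^{-i}$. It also multiplies the total weight by the known factor $2^i+1$.

Choose $2^r-1$ above the desired activity. For $i=0,\dots,J$ in turn, attach stars with $i$ leaves as long as the activity stays at or above its target. Polynomially many stars are used for $i=0$, and at most one for each later $i$. The final relative error is below $2^{-J}$.

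If the weighted graph has $N$ vertices, taking $J=O(\log(N/\varepsilon))$ changes the total weight by a factor of at most $1+\varepsilon$. The result is an unweighted bipartite graph of polynomial size. Its number of independent sets, times a known rational, approximates $\Pr[\mathrm{Avoid}_3]$ within that factor. ∎
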